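\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Fm}{\mathcal{F}^0_T}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{A Linearity Theorem for Risk-Limiting Dynamic Contracts with Hidden Load States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk-limiting dynamic contract bounds the mean of a customer's payoff from below and its variance from above. We study such contracts when the load-serving entity sees neither the control nor the state of the load. It sees only linear measurements with Gaussian errors, which may be persistent and privately observed. Customers maximize their expected payoffs, comfort is a known concave functional of the control path, and contracts may be randomized. Under these assumptions, every incentive-compatible contract can be replaced by a linear tariff whose rates depend on no meter reading or report, together with the right to hedge those rates at fair forward prices. The replacement preserves the law of the control and both parties' expected payoffs given the market, and it does not increase the customer's variance. A risk-neutral entity therefore loses nothing by using tariffs, and for air conditioners its design problem becomes a control problem with a finite-dimensional state. For an entity with exponential utility and a large population with uniformly bounded data and uniformly strictly feasible risk limits, tariffs with an insurance pool are optimal up to a total loss that is bounded independently of the population size and the risk aversion. Optimality of tariffs can fail without concavity. It can also fail when the variance is replaced by any other expected loss with continuous curvature bounded between positive constants.
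\end{abstract}

\section{Introduction}

As wind and solar generation grow, load-serving entities face more volatile real-time prices and less predictable net demand. Flexible loads such as air conditioners can offset part of this exposure. They can be operated \emph{directly}, by the entity, or \emph{indirectly}, by customers who respond to payments \cite{CH}. Direct control requires the entity to monitor each appliance. Indirect control requires only a meter, but the meter mixes the controlled load with everything else in the house. A payment that rewards the desired control therefore also exposes the customer to noise.

Yang, Callaway and Tomlin \cite{YCT} introduced \emph{risk-limiting dynamic contracts}, which guarantee each customer a minimum expected payoff and a maximum variance. They designed these contracts for direct control, under symmetric information. They set aside the game in which customers act strategically on their consumption, and they observed in data that the variance guarantee can be violated when forecast errors are not Brownian. The same authors approach indirect control by dynamic programming in \cite{YCT14,YCT15}. This paper asks what form the best risk-limiting contract takes when the load is hidden.

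The difficulty is that a load has memory. The standard theory of continuous-time moral hazard \cite{HM,San,CPT}, including its applications to demand response \cite{APT,EHMP}, treats agents whose past deviations do not change their present preferences. A customer who secretly pre-cools a room, however, values later cooling differently from what the entity believes. The customer can then gain from a \emph{double deviation}: first move the meter to change the future terms of the contract, and then use the stored cold to exploit the new terms. The same problem arises when a baseline is estimated from a meter that the customer can influence.

In such problems the agent's first-order conditions need not imply incentive compatibility \cite{Koc}. Exact recursive formulations track a promised payoff for each possible hidden state \cite{FP}. The usual alternative adds the agent's costate as a state variable and checks sufficiency afterwards, through bounds on its volatility or in explicitly solvable models \cite{Wil,PJ,DS,HRT}. Another is to restrict the contract, for instance to two payment levels \cite{JSSA}.

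Linear contracts are known to be optimal in several other settings. Holmstr\"om and Milgrom \cite{HM} assume exponential utilities and an instantaneous cost of effort, and Carroll \cite{Car} uses a static worst-case criterion. The closest result is that of Abi Jaber and Villeneuve \cite{AV}, who allow Gaussian noise with memory. In their model, effort passes through the same kernel as the noise and its cost is instantaneous, so a deviation leaves no private state that changes the agent's preferences. Real-time pricing with forward purchases has also been advocated on practical grounds \cite{Bor,Chao}. To our knowledge, none of these works establishes the form of optimal contracts for general concave hidden dynamics.

We prove that the variance constraint of \cite{YCT} makes this problem tractable. Suppose that measurements are linear with Gaussian errors, comfort is a known concave functional of the control path, customers maximize expected payoff, and the entity may use lotteries. Theorem \ref{thm:main} then replaces any incentive-compatible contract by a linear tariff with forward hedging. The new contract has the same expected payoffs given the market and no larger variance for the customer. No smoothness or smallness condition is needed, and the control may be of ON/OFF type. Theorem \ref{thm:many} treats the risk-sensitive objective of \cite{YCT}. For large populations with uniformly bounded data and uniform slack in the risk limits, pooled tariffs lose at most a constant in total against all contracts. The mean and variance guarantees of these tariffs also hold for independent martingale errors with the same covariance.

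The key idea is to keep the first-order part of the given contract and run it on \emph{simulated} noise. The rates and the recommended control keep their joint law with the market, so the first-order conditions still hold. By the It\^o isometry, the variance does not increase. Since the customer can no longer influence future rates, the customer's problem is now concave, and the first-order conditions are sufficient. The variance bound in this argument is a dynamic form of the Cram\'er--Rao inequality, and replacing the noise in an integrand by an independent copy is the decoupling construction of probability theory \cite{DG}. Our contribution is to use decoupling to restore global incentive compatibility.

Section \ref{sec:setting} describes the model. Section \ref{sec:linear} proves the linearity theorem and shows why its assumptions are needed. Section \ref{sec:many} treats a risk-averse entity with many customers, and Section \ref{sec:app} specializes the results to air conditioners.

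\section{The Setting}\label{sec:setting}

An entity contracts with $n$ customers over $[0,T]$. We work on the canonical product space of a uniform random variable $\xi$ and finite-dimensional standard Brownian motions $W^0,W^1,\dots,W^n$, all independent. The \emph{seed} $\xi$ is the entity's lottery. The \emph{market} $W^0$ is public and drives prices and weather. The process $W^i$ drives the forecast errors of customer $i$, who observes it privately. Let $\mathbb{F}^i=\{\mathcal{F}^i_t\}$ be the filtration of $W^i$, and let $\mathbb{G}=\{\mathcal{G}_t\}$ be generated by $\xi$ and all the Brownian motions. Filtrations are complete and right-continuous. We drop the index $i$ when discussing one customer.

\subsection{Measured Consumption}

The customer chooses a control $u_t$ in a compact subset $U$ of a Euclidean space. Its components may include the deliberate use of appliances outside the program. The entity observes a vector $\eta_t$ satisfying
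\begin{equation}\label{meter}
\begin{split}
d\eta_t&=\big(l(t)+(Hu)_t\big)dt+dN_t,\\
dN_t&=a(t)y_t\,dt+\sigma(t)\,dW_t,\qquad dy_t=c(t)\,dW_t,\quad y_0=0,
\end{split}
\end{equation}
where $(Hu)_t:=H_0(t)u_t+\int_0^tH_1(t,s)u_s\,ds$. The first component, $\mathbf{e}\cdot\eta_t$, is the metered energy. Any other components are noisy sensor readings. The vector $y_t$ is the persistent part of the forecast error.

\begin{assumption}\label{as:meter}
The coefficients $l,H_0,H_1,a,c,\sigma$ are deterministic, measurable and bounded, and $\sigma\sigma^\top$ is uniformly positive definite.
\end{assumption}

\begin{example}
The scalar model with $Hu=u$ and $a=0$ is that of \cite{YCT}. Suppose next that $\sigma$ is constant and the baseline has a constant $\mathcal{N}(0,s^2)$ error unknown to both parties. The Kalman filter then gives \eqref{meter} with $a=1$ and $c(t)=\sigma s^2/(\sigma^2+s^2t)$, so contracts that re-estimate the baseline from the meter are covered. Finally, take $W$ two-dimensional, $\sigma=(\sigma_1,0)$, $a(t)=e^{-\beta t}$ and $c(t)=(0,e^{\beta t})$. The baseline then contains an Ornstein--Uhlenbeck process that only the customer sees.
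\end{example}

\subsection{Customers' Loads}

The load enters the problem through the total comfort $R(u)$ produced by a control path. Comfort may also depend on the path of $W^0$, which we suppress in the notation. As in \cite{YCT}, the entity knows $R$.

\begin{assumption}\label{as:comfort}
The functional $R$ is bounded and measurable. For each path of $W^0$, it is concave and weakly continuous on $L^2([0,T];\conv U)$.
\end{assumption}

\begin{example}\label{ex:etp}
The air conditioner in \cite{YCT} has $U=\{0,\bar u\}$ and
\begin{equation}\label{etp}
dx_t=[\alpha(\Theta(t)-x_t)-\kappa u_t]\,dt,\qquad R(u)=\int_0^Tr(x_t)\,dt.
\end{equation}
Here $x$ is the indoor temperature, $\Theta$ is the bounded outdoor temperature, and $r(x)=-\omega[(x-\overline\Theta)_++(\underline\Theta-x)_+]$. The map from $u$ to $x$ is affine and turns weak convergence into uniform convergence, so Assumption \ref{as:comfort} holds. The same is true for any finite-dimensional linear system with bounded coefficients and a concave $r$. A term $\int_0^Tr_0(u_t)dt$, with $r_0$ continuous, can be included by appending $r_0(u_t)$ to the control as an unmeasured coordinate.
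\end{example}

\subsection{Payoff Functions}

The real-time price $\lambda$ is any $\mathbb{F}^0$-progressive process with $\E\int_0^T\lambda_t^2dt<\infty$. Let $p_i(t)$ be the bounded, deterministic power procured in advance for customer $i$. Let $C^i$ be the end-time compensation, net of the retail bill. The payoffs of the customer and the entity are
\begin{equation*}
J_i^A:=C^i+R_i(u^i),\qquad J^P:=\sum_{i=1}^nJ_i^P,\qquad
J_i^P:=\int_0^T\lambda_t\big(p_i(t)dt-\mathbf{e}\cdot d\eta^i_t\big)-C^i.
\end{equation*}
Define the \emph{surplus}
\begin{equation*}
X_i(u):=R_i(u)+\int_0^T\lambda_t\big(p_i(t)-\mathbf{e}\cdot(l_i(t)+(H_iu)_t)\big)dt.
\end{equation*}
Then
\begin{equation}\label{split}
J_i^P=X_i(u^i)-J_i^A-\int_0^T\lambda_t\,\mathbf{e}\cdot dN^i_t,
\end{equation}
and the last integral has mean zero given $\Fm$.

\subsection{Risk-Limiting Contracts with Hidden Control}

A \emph{contract} specifies three objects for each customer:
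\begin{enumerate}[(i)]
\item a filtration $\HH^i$ with $\mathbb{F}^0\vee\mathbb{F}^i\subset\HH^i\subset\mathbb{G}$, describing what the customer learns;
\item a recommended $U$-valued, $\HH^i$-progressive control $u^i$;
\item a square-integrable, $\mathcal{G}_T$-measurable compensation $C^i$.
\end{enumerate}
Thus the entity may ask customers to report their noise paths, use lotteries, withhold their outcomes, and make each payment depend on everyone's data.

The customer can misreport the noise and conceal the discrepancy by changing the control. We describe this in the usual weak formulation \cite{San,CPT}. Set
\begin{equation*}
(Kg)_t:=\sigma(t)g_t+a(t)\int_0^tc(s)g_s\,ds .
\end{equation*}
A \emph{deviation} is a pair $(v,g)$ of $\HH$-progressive processes, with $v$ taking values in $U$ and $g$ bounded, such that
\begin{equation}\label{dev}
H(v-u)=Kg.
\end{equation}
Let $\cE^g$ be the stochastic exponential of $\int g\cdot dW$, and let $d\PP^g:=\cE^g_T\,d\PP$. Under $\PP^g$, the process $W^g:=W-\int g\,dt$ is a Brownian motion. By \eqref{dev}, $\eta$ satisfies \eqref{meter} with control $v$ and noise $W^g$. The entity therefore cannot distinguish this behavior from obedience with noise path $W$. The contract is \emph{incentive compatible} for the customer if
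\begin{equation}\label{IC}
\E^g[C+R(v)]\le\E[C+R(u)]\quad\text{for every deviation }(v,g).
\end{equation}
When $\eta$ and $W$ are scalar, $Hu=u$ and $a=0$, this is the standard hidden-action constraint. We impose only these undetectable deviations, which enlarges the class of contracts against which tariffs are compared. Ties are resolved in favor of the recommendation.

A contract is \emph{feasible} if, for every $i$, it satisfies \eqref{IC} and the conditions of \cite{YCT},
\begin{equation}\label{RL}
\E[J_i^A]\ge b_i,\qquad \Var[J_i^A]\le S_i,
\end{equation}
evaluated under the recommended behavior. Let $\rho_\theta(Y):=-\theta^{-1}\log\E[e^{-\theta Y}]$ for $\theta>0$, and $\rho_0(Y):=\E[Y]$. The design problem is
\begin{equation}\label{opt}
V:=\sup\{\rho_\theta(J^P):\text{the contract is feasible}\}.
\end{equation}
Assumptions \ref{as:meter} and \ref{as:comfort} are in force from now on, except in Proposition \ref{prop:concave}.

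\section{Linear Risk-Limiting Compensation}\label{sec:linear}

For a filtration $\HH=\{\mathcal{H}_t\}$, let $L^2(\HH)$ be the Hilbert space of progressive processes of the appropriate dimension, with $\langle g,h\rangle:=\E\int_0^Tg_t\cdot h_t\,dt$. By Fubini's theorem, the adjoint of $K$ on these spaces is
\begin{equation}\label{adj}
(K^\dagger\pi)_t=\sigma(t)^\top\pi_t+c(t)^\top f_t,\qquad
f_t:=\E\Big[\int_t^Ta(s)^\top\pi_s\,ds\,\Big|\,\mathcal{H}_t\Big].
\end{equation}
The operator $K$ also has a causal right inverse. With $\sigma^+:=\sigma^\top(\sigma\sigma^\top)^{-1}$, define
\begin{equation*}
K^+h:=\sigma^+(h-ak),\qquad \dot k=c\,\sigma^+(h-ak),\quad k_0=0.
\end{equation*}
Then $KK^+h=h$. By Gronwall's inequality, $K^+$ is bounded on both $L^2[0,T]$ and $L^\infty[0,T]$.

\subsection{Tariff Contracts}

A \emph{tariff plan} $(\LL,\pi,u)$ consists of a filtration $\LL=\{\mathcal{L}_t\}$ with $\mathbb{F}^0\subset\LL\subset\sigma(\xi)\vee\mathbb{F}^0$, rates $\pi\in L^2(\LL)$, and a $U$-valued control $u\in L^2(\LL)$ such that
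\begin{equation}\label{BR}
\E[R(v)-R(u)]\le\langle\pi,H(v-u)\rangle
\end{equation}
for every $U$-valued $v\in L^2(\LL)$. In words, the rates depend only on the market and on a lottery that is disclosed over time, and $u$ is a best response of a price-taking customer. With the adjoint taken in $L^2(\LL)$, set
\begin{equation*}
z:=K^\dagger\pi,\qquad \cV(\pi):=\langle z,z\rangle,\qquad
M_t:=\E\Big[\int_0^Ta(s)^\top\pi_s\,ds\,\Big|\,\mathcal{L}_t\Big].
\end{equation*}
We call $\cV(\pi)$ the \emph{risk} of the plan. The components of $M_t$ are the fair forward prices, at the rates $\pi$, of the load shapes given by the columns of $a$.

Given a plan and a square-integrable, $\Fm$-measurable variable $D$, the \emph{tariff contract} gives the customer the information $\LL\vee\mathbb{F}^i$ and pays
\begin{equation}\label{tariff}
C=\Big(D-R(u)+\int_0^T\pi_t\cdot\big(l(t)+(Hu)_t\big)dt\Big)-\int_0^T\pi_t\cdot d\eta_t+\int_0^Tq_t\cdot dM_t.
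\end{equation}
The first term is a lump sum. It is computed from the recommended control, so the customer cannot influence it. The second term is a linear bill. The third is the gain on a forward position $q$, which the customer chooses among predictable processes with $\E\int_0^T|q_t|^2d\operatorname{tr}\langle M\rangle_t<\infty$. The recommended position is $q=y$. When $a=0$, the third term vanishes and the customer sends no messages.

\begin{lemma}\label{lem:tariff}
Every tariff contract has the following properties.
\begin{enumerate}[(a)]
\item Under the recommendation,
\begin{equation}\label{payoff}
J^A=D-\int_0^Tz_t\cdot dW_t.
\end{equation}
Hence $\E[J^A\mid\Fm]=D$ and $\Var[J^A]=\Var[D]+\cV(\pi)$.
\item The contract satisfies \eqref{IC}.
\item Let $Y$ be any random element independent of $(\xi,W^0)$, such as the entire path of $W$. No control and forward position based on $\LL\vee\sigma(Y)$ yield an expected payoff above $\E[D]$.
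\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We first extend \eqref{BR} to all $\conv U$-valued $v\in L^2(\LL)$. Such a process is a uniform limit of progressive processes with finitely many values in $\conv U$. Each of these is a convex combination, with constant weights, of finitely many $U$-valued progressive processes. Cycling through the latter faster and faster, with time shares equal to the weights, gives $U$-valued controls that converge weakly to the combination on every path. Weak continuity and dominated convergence preserve \eqref{BR} in both limits.

(a) The martingales $M$ and $y$ are independent and $y$ is continuous, so their covariation vanishes. We have $f_t=M_t-\int_0^ta^\top\pi\,ds$, $f_T=0$ and $y_0=0$. The product rule gives
\begin{equation*}
0=\int_0^Tc^\top f_t\cdot dW_t+\int_0^Ty_t\cdot dM_t-\int_0^T\pi_t\cdot a\,y_t\,dt.
\end{equation*}
By \eqref{tariff}, $J^A=D-\int_0^T\pi\cdot dN+\int_0^Ty\cdot dM$. Combining the two identities proves \eqref{payoff}. The moment formulas follow because $W$ is independent of $\mathcal{L}_T$.

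(b) Let $(v,g)$ be a deviation. The process $W$ remains a Brownian motion when $\mathcal{L}_T$ is added to the filtration at time zero, so $\cE^g$ remains a martingale. In particular, $\PP^g=\PP$ on $\mathcal{L}_T$. Define
\begin{equation*}
\bar v_t:=\E^g[v_t\mid\mathcal{L}_T]=\E[\cE^g_tv_t\mid\mathcal{L}_T],\qquad
\bar g_t:=\E^g[g_t\mid\mathcal{L}_T]=\E[\cE^g_tg_t\mid\mathcal{L}_T].
\end{equation*}
The right-hand sides are obtained by integrating out the independent path $W$, so they have $\LL$-progressive versions. Moreover, $\bar v$ takes values in $\conv U$, and $H(\bar v-u)=K\bar g$. Girsanov's theorem gives
\begin{equation*}
\E^g\int_0^Tz\cdot dW=\langle z,\bar g\rangle=\langle\pi,K\bar g\rangle=\langle\pi,H(\bar v-u)\rangle.
\end{equation*}
Jensen's inequality, applied given $\mathcal{L}_T$, gives $\E^g[R(v)]\le\E[R(\bar v)]$. Therefore
\begin{equation*}
\E^g[C+R(v)]\le\E[D]+\E[R(\bar v)-R(u)]-\langle\pi,H(\bar v-u)\rangle\le\E[D],
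\end{equation*}
where the last step is the extended form of \eqref{BR}.

(c) The payoff from a control $v$ and a position $q$ is
\begin{equation*}
D+R(v)-R(u)-\int_0^T\pi\cdot H(v-u)\,dt-\int_0^T\pi\cdot dN+\int_0^Tq\cdot dM.
\end{equation*}
The last two terms have mean zero, because $N$ is independent of $\pi$ and $M$ is a martingale in $\LL\vee\sigma(Y)$. Now argue as in (b), with $\bar v_t:=\E[v_t\mid\mathcal{L}_T]$.
\end{IEEEproof}

The mean of $\int\pi\cdot dN$ stays zero if $\sigma$ is replaced by any bounded process adapted to $\LL\vee\mathbb{F}^i$. A tariff thus gives no financial incentive to manipulate the volatility of the forecast error, which is a concern raised in \cite{YCT}.

\subsection{First-Order Conditions}

We next extract rates from an arbitrary incentive-compatible contract. Since $U$ need not be convex, small perturbations of the control must be produced by fast switching. The following lemma allows us to pass to the limit without any regularity of the compensation.

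\begin{lemma}\label{lem:weak}
Let $g^j$ and $g$ be uniformly bounded $\mathbb{G}$-progressive processes. If $g^j\to g$ weakly in $L^2[0,T]$ almost surely, then $\cE^{g^j}_T\to\cE^g_T$ weakly in $L^2(\PP)$.
\end{lemma}

\begin{IEEEproof}
Write $L^j:=\cE^{g^j}$. Uniformly in $j$, these martingales are bounded in $L^2(\PP)$ and satisfy $\E|L^j_t-L^j_s|^2=O(|t-s|)$. Take any subsequence along which $L^j_T$ has a weak limit $L_T$, and set $L_t:=\E[L_T\mid\mathcal{G}_t]$. Then $L^jg\to Lg$ weakly in $L^2(\mathbb{G})$.

We claim that $L^j(g^j-g)\to0$ weakly. This sequence is bounded, so it suffices to test it against a bounded process $h$. Take a time grid $\{t_k\}$ of mesh $\delta$. Replacing $L^j_t$ by $L^j_{t_k}$ on $[t_k,t_{k+1})$ changes $\langle L^j(g^j-g),h\rangle$ by $O(\sqrt\delta)$, uniformly in $j$. What remains is
\begin{equation*}
\sum_k\E\Big[L^j_{t_k}\int_{t_k}^{t_{k+1}}(g^j_t-g_t)\cdot h_t\,dt\Big].
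\end{equation*}
Each integral tends to zero almost surely and boundedly, hence in $L^2(\PP)$. Letting $j\to\infty$ and then $\delta\to0$ proves the claim.

The It\^o integral is a bounded linear map and is therefore weakly continuous. Passing to the limit in $L^j_T=1+\int_0^TL^jg^j\cdot dW$ and conditioning on $\mathcal{G}_t$ gives $L_t=1+\int_0^tLg\cdot dW$. Thus $L=\cE^g$, whatever the subsequence.
\end{IEEEproof}

\begin{lemma}\label{lem:foc}
Let $(\HH,u,C)$ satisfy \eqref{IC}, and set $D:=\E[J^A\mid\Fm]$. There is $\pi\in L^2(\HH)$ such that \eqref{BR} holds for every $U$-valued $v\in L^2(\HH)$ and
\begin{equation}\label{CR}
\Var[D]+\langle K^\dagger\pi,K^\dagger\pi\rangle\le\Var[J^A],
\end{equation}
with the adjoint taken in $L^2(\HH)$.
\end{lemma}

\begin{IEEEproof}
By the It\^o isometry, the integrals $\int_0^Tg\cdot dW$ with $g\in L^2(\HH)$ form a closed subspace of $L^2(\PP)$. Write the projection of $J^A$ onto it as $-\int_0^TZ\cdot dW$, so that
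\begin{equation*}
\E\Big[J^A\int_0^Tg\cdot dW\Big]=-\langle Z,g\rangle,\qquad g\in L^2(\HH).
\end{equation*}
This subspace is orthogonal to $L^2(\Fm)$, because $W$ remains a Brownian motion when $\Fm$ is added to $\mathbb{G}$ at time zero. Bessel's inequality gives
\begin{equation}\label{bessel}
\Var[D]+\langle Z,Z\rangle\le\Var[J^A].
\end{equation}
For bounded $g\in L^2(\HH)$, the quotient $(\cE^{\epsilon g}_T-1)/\epsilon=\int_0^T\cE^{\epsilon g}g\cdot dW$ converges in $L^2(\PP)$ to $\int_0^Tg\cdot dW$. Hence
\begin{equation}\label{deriv}
\lim_{\epsilon\to0}\frac{\E^{\epsilon g}[J^A]-\E[J^A]}{\epsilon}=-\langle Z,g\rangle.
\end{equation}

First consider misreports that require no change of control. If $g$ is bounded and $Kg=0$, then $(u,\epsilon g)$ is a deviation for either sign of $\epsilon$. By \eqref{IC} and \eqref{deriv}, $\langle Z,g\rangle=0$. Define $\pi:=(K^+)^\dagger Z$. For any bounded $g$, the process $g-K^+Kg$ is bounded and lies in the kernel of $K$. Therefore
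\begin{equation*}
\langle Z,g\rangle=\langle Z,K^+Kg\rangle=\langle\pi,Kg\rangle.
\end{equation*}
By density, $Z=K^\dagger\pi$, and \eqref{bessel} becomes \eqref{CR}.

Next fix a $U$-valued $v\in L^2(\HH)$ and $\epsilon\in(0,1)$. Let $v^j_t:=v_t$ when the fractional part of $jt$ is less than $\epsilon$, and $v^j_t:=u_t$ otherwise. Set $g^j:=K^+H(v^j-u)$ and $g:=K^+H(v-u)$. Each $(v^j,g^j)$ is a deviation, and the $g^j$ are uniformly bounded. On every path, $v^j\to u+\epsilon(v-u)$ and $g^j\to\epsilon g$ weakly. Thus $R(v^j)\to R(u+\epsilon(v-u))$ strongly in $L^2(\PP)$, while $\cE^{g^j}_T\to\cE^{\epsilon g}_T$ weakly by Lemma \ref{lem:weak}. Passing to the limit in \eqref{IC} and using concavity, we obtain
\begin{equation*}
\E[J^A]\ge\E^{\epsilon g}\big[C+R(u+\epsilon(v-u))\big]
\ge\E^{\epsilon g}[J^A]+\epsilon\,\E^{\epsilon g}[R(v)-R(u)].
\end{equation*}
Divide by $\epsilon$ and let $\epsilon\to0$. By \eqref{deriv},
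\begin{equation*}
\E[R(v)-R(u)]\le\langle Z,g\rangle=\langle\pi,H(v-u)\rangle,
\end{equation*}
which is \eqref{BR}.
\end{IEEEproof}

The rates in Lemma \ref{lem:foc} generally depend on the customer's own meter. Condition \eqref{BR} ignores the customer's influence on them, so it is not sufficient for \eqref{IC}.

\begin{example}[A double deviation]
Let $T=1$, $d\eta=u\,dt+dW$, $U=[-2,2]$, $\HH=\mathbb{G}$ and $R(u)=-\frac12(\int_0^1u\,dt)^2$. On $[0,\frac12]$, set $u=\pi=0$. On $(\frac12,1]$, set $u=-\operatorname{sgn}W_{1/2}$ and $\pi=\frac12\operatorname{sgn}W_{1/2}$. Then $\pi_t$ equals the expected marginal comfort $-\E[\int_0^1u\,ds\mid\mathcal{H}_t]$, so \eqref{BR} holds. Choose $C$ so that $J^A=-\int_0^1\pi\,dW$. A customer who uses $u+1$ on the first half and $u-1$ on the second leaves comfort unchanged and gains $\frac14\E^g[\operatorname{sgn}W_{1/2}]>0$. The early consumption raises the later rate, and the stored energy earns that rate.
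\end{example}

\subsection{The Linearity Theorem}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:meter} and \ref{as:comfort} hold, and consider any contract that is incentive compatible for customer $i$. There is a tariff contract for this customer, with control $\hat u^i$ and payoffs $\hat J_i^A$ and $\hat J_i^P$, that is incentive compatible and satisfies:
\begin{enumerate}[(i)]
\item $(W^0,\hat u^i)$ has the same law as $(W^0,u^i)$;
\item $\E[\hat J_i^A\mid\Fm]=\E[J_i^A\mid\Fm]$ and $\E[\hat J_i^P\mid\Fm]=\E[J_i^P\mid\Fm]$;
\item $\Var[\hat J_i^A]\le\Var[J_i^A]$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take $\pi$ and $D$ from Lemma \ref{lem:foc}. As a measurable function of $\xi$ alone, generate $(\hat\xi,\hat W^1,\dots,\hat W^n)$ with the same law as $(\xi,W^1,\dots,W^n)$. The map
\begin{equation*}
\tau:(\xi,W^0,W^1,\dots,W^n)\mapsto(\hat\xi,W^0,\hat W^1,\dots,\hat W^n)
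\end{equation*}
preserves $\PP$ and fixes $W^0$. Let $\LL$ be the completion of $\tau^{-1}\HH$, and set $\hat\pi:=\pi\circ\tau$ and $\hat u:=u\circ\tau$. Since $\mathbb{F}^0\subset\HH\subset\mathbb{G}$, we have $\mathbb{F}^0\subset\LL\subset\sigma(\xi)\vee\mathbb{F}^0$.

Composition with $\tau$ is an isometry from $L^2(\HH)$ onto $L^2(\LL)$. It maps the $U$-valued processes onto the $U$-valued processes, commutes with $H$ and $K$, and satisfies $R(v\circ\tau)=R(v)\circ\tau$. Condition \eqref{BR} therefore transfers to $(\LL,\hat\pi,\hat u)$, which is a tariff plan. For the same reason, $\cV(\hat\pi)=\langle K^\dagger\pi,K^\dagger\pi\rangle$.

Form the contract \eqref{tariff} from this plan and $D$. It is incentive compatible by Lemma \ref{lem:tariff}(b). Property (i) holds because $\tau$ preserves $\PP$ and fixes $W^0$. Lemma \ref{lem:tariff}(a) and \eqref{CR} give (iii) and the first identity in (ii). By (i), $\E[X(\hat u)\mid\Fm]=\E[X(u)\mid\Fm]$. The second identity in (ii) now follows from \eqref{split}.
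\end{IEEEproof}

The theorem applies to each contract separately, so it does not require the supremum in \eqref{opt} to be attained. Its proof uses only the conclusion of Lemma \ref{lem:foc}. Any solution of the first-order conditions can thus be made globally incentive compatible by resampling.

\begin{cor}\label{cor:neutral}
If $\theta=0$, then for every $n$,
\begin{equation}\label{neutral}
V=\sum_{i=1}^n\Big(\sup\big\{\E[X_i(u)]:(\LL,\pi,u)\text{ is a tariff plan for $i$ and }\cV_i(\pi)\le S_i\big\}-b_i\Big).
\end{equation}
If \eqref{opt} has an optimal contract, it has one that consists of tariff contracts.
\end{cor}

\begin{IEEEproof}
Apply Theorem \ref{thm:main} to each customer. The resulting tariff contracts are feasible and have the same value of $\E[J^P]$. By \eqref{split}, this value is at most the right-hand side of \eqref{neutral}. Conversely, any plans in \eqref{neutral} give a feasible contract with $D_i=b_i$, by Lemma \ref{lem:tariff}.
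\end{IEEEproof}

\subsection{The Roles of Concavity and Variance}

Both propositions below use $n=1$, $\theta=0$, $T=1$, $b=0$, and a scalar meter with $Hu=u$ and $l=a=0$.

\begin{proposition}\label{prop:concave}
There is an instance with a bounded, weakly continuous but nonconcave $R$ in which a feasible contract is strictly better than every feasible tariff contract.
\end{proposition}

\begin{IEEEproof}
Let $U=[0,1]$, $R(u)=(8\int_0^1u\,dt-7)_+$, $\lambda\equiv2$, $p\equiv0$ and $S=\sigma^2/100$, with $\sigma>0$ constant. A plan with $\cV(\pi)\le S$ has $\E\int_0^1|\pi|dt\le0.1$. Taking $v\equiv1$ in \eqref{BR} gives $\E[R(u)]\ge0.9$. Since $R(u)\le\int_0^1u\,dt$, we have $X(u)\le-R(u)$. Every feasible tariff contract therefore has value at most $-0.9$.

Now let $\varrho:=\PP(\sigma W_{1/4}>1/16)$. Recommend $u\equiv0$ and pay $C=-\int_0^1\pi\,d\eta$, where
\begin{equation*}
\pi_t:=8\varrho\,\mathbf{1}_{\{t\le1/4\}}+3\,\mathbf{1}_{\{t>1/2\}}\mathbf{1}_{\{\eta_{1/2}-\eta_{1/4}>1/16\}}.
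\end{equation*}
Both payoffs have mean zero. The customer's variance is $\sigma^2(16\varrho^2+9\varrho/2)$, which is at most $S$ for small $\sigma$.

For a deviation $(v,g)$, define the events
\begin{equation*}
A:=\Big\{\int_0^{1/4}v\,dt>\tfrac18\Big\},\qquad F:=\big\{\sigma(W^g_{1/2}-W^g_{1/4})\le-\tfrac1{16}\big\}.
\end{equation*}
Under $\PP^g$ they are independent, and $F$ has probability $\varrho$. If $R(v)>0$, then $A$ occurs, $\int_{1/4}^{1/2}v\,dt>1/8$ and $\int_{1/2}^1v\,dt>3/8$. Unless $F$ occurs, the high rate then applies and $\int_{1/2}^1\pi v\,dt>1\ge R(v)$. Hence
\begin{equation*}
R(v)-\int_0^1\pi v\,dt\le\mathbf{1}_A(\mathbf{1}_F-\varrho).
\end{equation*}
Taking expectations under $\PP^g$ proves \eqref{IC}. This contract is feasible and has value $0$.
\end{IEEEproof}

The next result shows that the choice of the variance in \cite{YCT} is essential. Within a natural class of risk measures, no other choice makes tariffs optimal for all concave loads.

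\begin{proposition}\label{prop:variance}
Let $\phi\in C^2(\mathbb{R})$ satisfy $\phi(0)=\phi'(0)=0$ and $0<k_0\le\phi''\le k_1<\infty$. Replace the variance constraint by $\E[\phi(J^A-\E J^A)]\le S$. If $\phi$ is not quadratic, there is an instance satisfying Assumptions \ref{as:meter} and \ref{as:comfort} in which a feasible contract exceeds the supremum over feasible tariff contracts.
\end{proposition}

\begin{IEEEproof}
Let $\sigma=1$, $\lambda\equiv1$, $p\equiv2$ and $0<S<k_0/2$. Let the power be $u_t=2-\delta_t$, with $\delta_t\in[0,2]$ and comfort $-\frac12\int_0^1\delta_t^2dt$. This fits Assumption \ref{as:comfort} as explained in Example \ref{ex:etp}. The surplus is $X=\int_0^1(\delta-\delta^2/2)dt$, and the best response $\delta_t$ is the projection of $\pi_t$ onto $[0,2]$.

Under a tariff contract, $J^A-\E J^A$ is Gaussian given $\mathcal{L}_T$, with mean $d:=D-\E D$ and variance $\int_0^1\pi^2dt$. Put $s:=\min\{1,(\int_0^1\pi^2dt)^{1/2}\}$. The Cauchy--Schwarz inequality gives $X\le s-s^2/2$. By convexity of $\phi$, the value of every feasible tariff contract is at most
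\begin{equation*}
\beta:=\max\big\{\E[s-s^2/2]:\ \E[d]=0,\ \E[\phi(d-sW_1)]\le S\big\},
\end{equation*}
where $(d,s)$ ranges over $\mathbb{R}\times[0,1]$-valued random variables independent of $W$. The constraint bounds $\E[d^2]$, so the maximum is attained by tightness and uniform integrability. A small constant $s$ is feasible and $s\equiv1$ is not. Hence $0<\beta<1/2$, and $\PP(s>0)>0$ at the optimum.

Draw an optimal pair $(d,s)$ from the seed and announce it. Define
\begin{equation*}
h:=\E[\phi''(d-sW_1)\mid d,s,W_{1/2}],\qquad \chi:=-\frac{h-\E[h\mid d,s]}{k_1}\in[-1,1].
\end{equation*}
Gaussian convolution is injective on bounded continuous functions, and $\phi''$ is not constant. Thus $\Var[h\mid d,s]>0$ whenever $s>0$.

For $0<\epsilon<1$, set $\pi_t:=s$ on $[0,\frac12]$ and $\pi_t:=s(1+\epsilon\chi)$ afterwards. Recommend $\delta=\pi$, and choose $C$ so that $J^A=d-\int_0^1\pi\,dW$. A deviation to $\delta'$ changes the expected payoff by $-\frac12\E^g\int_0^1(\delta'-\pi)^2dt$, so \eqref{IC} holds. Since $\E[\chi\mid d,s]=0$, the expected surplus is at least $\beta-\epsilon^2$. Gaussian integration by parts in $W_1-W_{1/2}$ gives
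\begin{equation*}
\frac{d}{d\epsilon}\E[\phi(J^A)]\Big|_{\epsilon=0}=\frac12\E[s^2\chi h]=-\frac{1}{2k_1}\E\big[s^2\Var[h\mid d,s]\big]<0.
\end{equation*}
The expected loss is therefore at most $S-k_2\epsilon$ for some $k_2>0$ and all small $\epsilon$.

With probability $k_3\epsilon$, where $k_3:=k_2/\E[\phi(W_1)]$, use instead the contract with $d=0$ and $\pi\equiv1$. Its surplus is $1/2$. The mixture is feasible, and its value is at least $(1-k_3\epsilon)(\beta-\epsilon^2)+k_3\epsilon/2$. This exceeds $\beta$ for small $\epsilon$.
\end{IEEEproof}

\section{Contract Design for Many Customers}\label{sec:many}

A risk-averse entity cares about more than its expected payoff given the market. However, the remaining fluctuations are conditionally independent across customers and can be spread among them at little cost. This suggests the following \emph{reduced problem}, in which customers are price takers:
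\begin{equation}\label{reduced}
\begin{split}
\bar V:=\sup\quad&\rho_\theta\Big(\sum_{i=1}^n\big(\E[X_i(u^i)\mid\Fm]-D_i\big)\Big)\\
\text{subject to}\quad&(\LL^i,\pi^i,u^i)\text{ is a tariff plan},\quad D_i\in L^2(\Fm),\\
&\E[D_i]\ge b_i,\quad\Var[D_i]+\cV_i(\pi^i)\le S_i,\qquad i=1,\dots,n.
\end{split}
\end{equation}
Each risk share is divided between market risk taken over from the entity, $\Var[D_i]$, and the risk needed for incentives, $\cV_i(\pi^i)$.

\subsection{Pooled Tariffs}

Given plans and variables $D_i$, split $\xi$ into $n$ independent seeds and run each plan on its own seed. Let $\tilde J^A_i$ and $\tilde J^P_i$ be the payoffs under the tariff contracts \eqref{tariff}, and define
\begin{equation*}
\Delta_i:=\tilde J_i^P-\big(\E[X_i(u^i)\mid\Fm]-D_i\big).
\end{equation*}
This is the entity's unexpected profit on customer $i$, which it can compute from its own accounts. The \emph{pooled tariff contract} adds $\frac1{n-1}\sum_{j\ne i}\Delta_j$ to the compensation of customer $i$. The additions sum to $\sum_j\Delta_j$. Hence, on every path,
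\begin{equation}\label{pooled}
J^P=\sum_{i=1}^n\big(\E[X_i(u^i)\mid\Fm]-D_i\big).
\end{equation}
Let $V^{\mathrm{tar}}$ be the supremum of $\rho_\theta(J^P)$ over feasible pooled tariff contracts.

\begin{assumption}\label{as:many}
The price process and $T$ are fixed. The dimensions and the bounds on $U_i,R_i,l_i,H_i,a_i,c_i,\sigma_i,p_i$ and $S_i$ are uniform in $i$ and $n$. There is a constant $s_0>0$ such that every customer has a tariff plan with risk at most $S_i-s_0$.
\end{assumption}

The last condition holds, with $\pi=0$, if $S_i\ge s_0$ and some $\mathbb{F}^0$-progressive control maximizes expected comfort. An example is an air conditioner that can keep the room within its comfort band.

\begin{theorem}\label{thm:many}
Under Assumptions \ref{as:meter}--\ref{as:many}, there are constants $\Gamma$ and $n_0$, independent of $n$ and $\theta$, such that for all $n\ge n_0$ and $\theta\ge0$,
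\begin{equation*}
\bar V-\Gamma\le V^{\mathrm{tar}}\le V\le\bar V.
\end{equation*}
In particular, restricting attention to pooled tariffs costs at most $\Gamma/n$ per customer.
\end{theorem}

\begin{IEEEproof}
For any feasible contract, Jensen's inequality gives $\rho_\theta(J^P)\le\rho_\theta(\E[J^P\mid\Fm])$. By Theorem \ref{thm:main} and Lemma \ref{lem:tariff}(a), the right-hand side is the objective at a feasible point of \eqref{reduced}. Thus $V\le\bar V$. The inequality $V^{\mathrm{tar}}\le V$ holds by definition.

It remains to prove the first inequality. Adding constants to the compensations, we may assume that $b_i=0$. By Assumption \ref{as:many}, all surpluses satisfy $|X_i(u)|\le\Lambda$, where $\Lambda\in L^2(\Fm)$ is a fixed multiple of $1+\int_0^T|\lambda_t|dt$.

\emph{Step 1: The cost of pooling.} By \eqref{split} and \eqref{payoff},
\begin{equation}\label{resid}
\Delta_i=X_i(u^i)-\E[X_i(u^i)\mid\Fm]+\int_0^Tz^i\cdot dW^i-\int_0^T\lambda\,\mathbf{e}\cdot dN^i.
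\end{equation}
If $\cV_i(\pi^i)\le S_i$, then $\E[\Delta_i^2]\le B$ for a constant $B$ that is independent of $i$, $n$ and the plan. Given $\Fm$, the pairs $(\tilde J_i^A,\Delta_i)$ are independent across $i$, and each $\Delta_i$ has mean zero. Pooling therefore preserves each customer's mean and increases the variance by at most $B/(n-1)$.

Pooling also preserves \eqref{IC}. The addition to $C^i$ depends only on $\xi$ and the $W^j$ with $j\ne i$, and a deviation by customer $i$ does not change their joint law.

\emph{Step 2: A reference point with slack.} Choose $m>0$ such that $\E[\Lambda^2\mathbf{1}_{\{\Lambda>m\}}]\le s_0/2$. Take the plan from Assumption \ref{as:many}, and let $Y_i$ be its expected surplus given $\Fm$. Set
\begin{equation*}
D_i^\circ:=Y_i\mathbf{1}_{\{\Lambda>m\}}-\E[Y_i\mathbf{1}_{\{\Lambda>m\}}].
\end{equation*}
Together, this plan and $D^\circ_i$ use at most $S_i-s_0/2$ of the risk share. The entity retains
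\begin{equation*}
G^\circ:=\sum_{i=1}^n(Y_i-D^\circ_i)\ge-n(m+\E\Lambda).
\end{equation*}

\emph{Step 3: Mixing.} Take a feasible point of \eqref{reduced} with finite objective. Lowering the $D_i$ by constants if necessary, assume that $\E[D_i]=0$. Let $G$ be the argument of $\rho_\theta$ at this point. Then $\rho_\theta(G)\le\E[G]\le n\E\Lambda$.

For each customer, toss an independent coin at time zero and announce the result. Run the reference plan with probability $\epsilon$ and the given plan otherwise, each with its own filtration. Condition \eqref{BR} holds on each branch, so the mixture is a tariff plan. Its risk and its conditional expected surplus are the corresponding convex combinations. Use $(1-\epsilon)D_i+\epsilon D^\circ_i$ in place of $D_i$. By convexity of the variance, the new point uses at most $S_i-\epsilon s_0/2$ of each risk share.

Set $\epsilon:=2B/(s_0(n-1))$, which is at most one when $n\ge n_0:=2+2B/s_0$. By Step 1, the pooled contract built from the new point is feasible. By \eqref{pooled} and the concavity of $\rho_\theta$, its value is
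\begin{equation*}
\begin{split}
\rho_\theta\big((1-\epsilon)G+\epsilon G^\circ\big)&\ge(1-\epsilon)\rho_\theta(G)-\epsilon n(m+\E\Lambda)\\
&\ge\rho_\theta(G)-\epsilon n(m+2\E\Lambda).
\end{split}
\end{equation*}
The result follows with $\Gamma:=4B(m+2\E\Lambda)/s_0$.
\end{IEEEproof}

\subsection{Non-Brownian Forecast Errors}

The Gaussian model was needed to show that no contract does better than a tariff. The guarantees that a tariff provides need much less.

\begin{cor}\label{cor:robust}
Replace $W^1,\dots,W^n$ by square-integrable c\`adl\`ag martingales that start at zero, are independent of each other and of $(\xi,W^0)$, and satisfy $\E[W^i_t(W^i_t)^\top]=tI$. Consider any tariff contract, pooled or not, with predictable versions of the rates and recommended positions $q^i_t=y^i_{t-}$. Each customer's payoff has the same mean and variance as in the Brownian model, and the conclusion of Lemma \ref{lem:tariff}(c) still holds. With pooling, $J^P$ is still given by \eqref{pooled}.
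\end{cor}

\begin{IEEEproof}
The martingale $y$ is continuous in $L^2(\PP)$, so it almost surely does not jump at any fixed time. Since $y$ and $M$ are independent, they have no common jumps and their covariation vanishes. Thus \eqref{payoff} and \eqref{resid} remain valid. Given $(\xi,W^0)$, these expressions are affine in the noise paths. Their first two moments therefore depend only on the mean and covariance of the noise, which are unchanged. The proof of Lemma \ref{lem:tariff}(c) uses only that $N$ is centered and independent of $\pi$, and a customer's own actions do not enter that customer's share of the pool. Finally, \eqref{pooled} is an accounting identity.
\end{IEEEproof}

\section{Application to Indirect Control of Air Conditioners}\label{sec:app}

We now take the load \eqref{etp}, with $U=\{0,\bar u\}$, a concave Lipschitz function $r$, and a scalar meter with $Hu=u$. The entity observes neither the switch nor the indoor temperature. Let $\partial r$ denote the superdifferential of $r$.

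\subsection{Reformulation}

\begin{proposition}\label{prop:etp}
Let $\pi\in L^2(\LL)$, and let $u\in L^2(\LL)$ be $U$-valued with temperature path $x$. Condition \eqref{BR} holds if and only if there is an $\LL$-progressive process $\mu_t\in\partial r(x_t)$ such that
\begin{equation}\label{costate}
\psi_t:=-\kappa\,\E\Big[\int_t^Te^{-\alpha(s-t)}\mu_s\,ds\,\Big|\,\mathcal{L}_t\Big]
\end{equation}
satisfies, almost everywhere,
\begin{equation}\label{switch}
\pi_t\le\psi_t\ \text{ if }u_t=\bar u,\qquad\pi_t\ge\psi_t\ \text{ if }u_t=0.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $x^v$ be the temperature under a control $v$. For any $\mu\in L^2(\LL)$, Fubini's theorem gives $\langle\mu,x^v-x\rangle=\langle\psi,v-u\rangle$. If $\mu_t\in\partial r(x_t)$ and \eqref{switch} holds, then
\begin{equation*}
\E[R(v)-R(u)]\le\langle\psi,v-u\rangle\le\langle\pi,v-u\rangle,
\end{equation*}
which is \eqref{BR}.

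Conversely, suppose that \eqref{BR} holds. By the first paragraph of the proof of Lemma \ref{lem:tariff}, $u$ maximizes $I(x^v)-\langle\pi,v\rangle$ over all $[0,\bar u]$-valued $v\in L^2(\LL)$, where $I(x):=\E\int_0^Tr(x_t)dt$. The functional $I$ is concave and continuous on $L^2(\LL)$, and $v\mapsto x^v$ is continuous and affine. The sum and chain rules for superdifferentials \cite[Ch.~I]{ET} yield a supergradient $\mu$ of $I$ at $x$ such that $\langle\psi-\pi,v-u\rangle\le0$ for all such $v$. Perturbing $x$ by rational constants on progressive sets shows that $\mu_t\in\partial r(x_t)$ almost everywhere. Changing $u$ on progressive sets gives \eqref{switch}.
\end{IEEEproof}

The process $\psi_t$ is the customer's marginal value of cooling. Let $\lambda_t=e^{w_t}$, with the mean-reverting log price $w$ of \cite{YCT}. For $\theta=0$, Corollary \ref{cor:neutral} and Proposition \ref{prop:etp} show that \eqref{opt} is equivalent, up to an additive constant, to the following problem for each customer:
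\begin{equation}\label{markov}
\begin{split}
\sup\quad&\E\int_0^T\big(r(x_t)-e^{w_t}u_t\big)dt\\
\text{subject to}\quad&dw_t=r_0(\nu(t)-w_t)dt+\sigma_0(t)dW^0_t\\
&dx_t=[\alpha(\Theta(t)-x_t)-\kappa u_t]dt\\
&d\psi_t=(\alpha\psi_t+\kappa\mu_t)dt+dM'_t,\qquad\psi_T=0\\
&df_t=-a(t)^\top\pi_t\,dt+dM_t,\qquad f_T=0\\
&\E\int_0^T|\sigma(t)^\top\pi_t+c(t)^\top f_t|^2dt\le S.
\end{split}
\end{equation}
The decision variables are the filtration $\LL$, the initial values $(\psi_0,f_0)$, the square-integrable $\LL$-martingales $M$ and $M'$, and the controls $(u,\pi,\mu)$. The controls are subject to the pointwise constraints $\mu_t\in\partial r(x_t)$ and \eqref{switch}.

The state $(w,x,\psi,f)$ is finite-dimensional, and the last constraint can be carried by one further state for the remaining risk, as in \cite{YCT}. Every feasible point of \eqref{markov} gives a globally incentive-compatible contract through \eqref{tariff}, with no further verification. To match all contracts with $\HH=\mathbb{F}^0\vee\mathbb{F}^i$, the proof of Theorem \ref{thm:main} needs only the Brownian filtration of $(W^0,\hat W^i)$. In that case $M$ and $M'$ are It\^o integrals, and their integrands serve as controls.

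\subsection{White Forecast Errors}

Suppose that $a=0$ and $\sigma$ is scalar, as in \cite{YCT}. Then $\cV(\pi)=\E\int_0^T\sigma^2\pi^2dt$. Replacing $\pi_t$ by the value closest to zero that satisfies \eqref{switch} preserves the control and cannot increase the risk. In both \eqref{neutral} and \eqref{reduced}, it therefore suffices to use
\begin{equation}\label{twolevel}
\pi_t=\max\{\psi_t,0\}\ \text{ if }u_t=0,\qquad\pi_t=\min\{\psi_t,0\}\ \text{ if }u_t=\bar u.
\end{equation}
The meter is priced only when the recommendation goes against the customer's own preference, and then at exactly the marginal value of cooling.

\begin{example}[A hot day]
Let $\theta=0$ and $S>0$, and suppose that $\lambda_t$ has no atoms for almost every $t$. Take $r$ from Example \ref{ex:etp}, and suppose that the room stays above $\overline\Theta$ under every control. Then $\mu\equiv-\omega$ and $\psi(t)=\kappa\omega(1-e^{-\alpha(T-t)})/\alpha$. By \eqref{twolevel}, the design problem is
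\begin{equation*}
\max\ \E\int_0^T(\lambda_t-\psi(t))\mathbf{1}_{\{u_t=0\}}dt\quad\text{subject to}\quad
\E\int_0^T\sigma(t)^2\psi(t)^2\mathbf{1}_{\{u_t=0\}}dt\le S.
\end{equation*}
For a multiplier $\gamma\ge0$, the Lagrangian is maximized by switching off exactly when
\begin{equation*}
\lambda_t>\psi(t)+\gamma\,\sigma(t)^2\psi(t)^2.
\end{equation*}
The risk of this rule is continuous in $\gamma$ and decreases to zero. The smallest $\gamma$ that makes it feasible satisfies complementary slackness and is therefore optimal. Thus a critical-peak tariff is optimal among all feasible contracts. It charges $\psi(t)$ per kWh while the price exceeds this threshold and nothing at the margin otherwise.
\end{example}

\section{Conclusions}

For known concave comfort, linear Gaussian measurements and customers who maximize expected payoff, randomized linear tariffs with forward hedging reproduce every incentive-compatible contract in conditional mean, with no larger variance for the customer. A risk-neutral entity gains nothing from nonlinear penalties or from making future rates depend on a customer's past consumption. Under Assumption \ref{as:many}, a risk-averse entity with many customers gains at most a bounded total amount over pooled tariffs.

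Several questions remain. We have not shown that the suprema are attained in general, and we have not analyzed numerical methods for \eqref{markov}. For $\theta>0$, problem \eqref{reduced} still couples the customers through market risk, and Theorem \ref{thm:many} relies on pooling. Privately known comfort functions would add a screening problem that the resampling argument does not address.

\end{document}
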